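# Optimal Rates for Fixed-Budget Bayesian Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget Monte-Carlo planning in discounted Markov decision processes and turn-based stochastic games with countably many states. With $K$ actions and discount $\gamma$, accuracy $\varepsilon$ costs order $\varepsilon^{-D}$ simulator calls or more in the worst case, where $D=\log K/\log(1/\gamma)$. We show that this exponent is an artifact of ties. Take an arbitrary instance and add an independent $\mathcal N(0,\sigma_0^2)$ random effect to each mean reward. Then $n$ calls suffice for mean squared error $O(1/n)$ on the optimal value, failure probability $O(1/\sqrt n)$ on the optimal action, and simple Bayes regret $O(1/n)$. These bounds have no logarithmic factors, do not depend on the number of states, and assume nothing about the transitions. Under Gaussian reward noise, all three rates are optimal for every base instance. The constants are polynomial in $1/\sigma_0$ of degree $O(1+D)$, and degree $D-2$ is necessary for value estimation.

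## 1 Introduction

We study Monte-Carlo planning (Kearns et al., 2002; Kocsis and Szepesvári, 2006). An agent is given a root state and a simulator. After $n$ calls it must estimate the optimal value of the root and recommend an action. The state space may be infinite, so a useful guarantee cannot depend on its size.

With one action per state, this is Monte Carlo integration, and accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ calls. With several actions, the general guarantee is $\varepsilon^{-c}$ (Beck et al., 2023), and $c$ must diverge as $\gamma\to1$ (Kearns et al., 2002). Grill et al. (2016) set out to identify the control problems that retain the Monte Carlo rate. Their sufficient condition requires small action gaps to be very rare after every near-optimal transition. To our knowledge, it has remained open whether the Monte Carlo rate is exceptional or typical.

A related question has been studied for bandits. Zhu and Qiu (2024) give the arm means Gaussian random effects, bound the probability of a small gap, and compare the gap with the confidence widths. This yields an instance-independent guarantee for best-arm identification. We use their idea to show that the Monte Carlo rate is typical in planning. The obstacle is that planning nests infinitely many identification problems, and some of them will have arbitrarily small gaps. We show that a single trajectory is unlikely to meet more than a constant number of these.

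The paper has four contributions. First, we prove that the bounds on small-gap probabilities multiply across states, even when the transitions have cycles. Second, we propose *Random-Effect Planning* (REP), which reduces the infinite-horizon problem to games with a constant number of decisions. Third, we prove that REP attains the rates in the abstract. In particular, almost every perturbation of any instance can be planned at the Monte Carlo rate. Fourth, we prove matching lower bounds in $n$ and show that polynomial dependence on $1/\sigma_0$ is unavoidable. The appendix contains complete proofs.

## 2 Worst-Case Rates in Monte-Carlo Planning: An Artifact of Ties

Let $\mathcal S$ be a countable state space. Each state $s$ has a nonempty action set $\mathcal A(s)\subseteq[K]$, where $K\ge2$, and an owner $\chi(s)\in\{+1,-1\}$. The owner $+1$ maximizes and the owner $-1$ minimizes. A Markov decision process (MDP) is the case $\chi\equiv1$.

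A simulator call at $(s,a)$ returns a next state $s'\sim P(\cdot\mid s,a)$ and a reward $\mu(s,a)+\xi$. The pair $(s',\xi)$ is drawn afresh from a law depending only on $(s,a)$, and $\xi$ is centered and $\nu^2$-sub-Gaussian. The agent sees owners and action sets, recognizes repeated states, and may call any state it has seen.

For $\gamma\in(0,1)$, the optimal values satisfy
$$Q^*(s,a)=\mu(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^*(s'),\qquad V^*(s)=\chi(s)\max_a\chi(s)Q^*(s,a).\tag{1}$$
Let $a^*(s)$ be the optimal action of smallest index. Define the gaps
$$\Delta(s,a)=\chi(s)\big(V^*(s)-Q^*(s,a)\big),\qquad \Delta(s)=\min_{a\ne a^*(s)}\Delta(s,a),$$
with $\Delta(s)=\infty$ if $s$ has one action. The root $s_\circ$ belongs to the maximizer. Throughout,
$$H=\frac1{1-\gamma},\qquad D=\frac{\log K}{\log(1/\gamma)}.$$

The worst-case lower bound of Kearns et al. (2002) hides one reward at depth $h$ of a tree. The reward is worth about $\gamma^h$, and finding it takes about $K^h$ calls. Accuracy $\varepsilon$ therefore costs order $\varepsilon^{-D}$. For $K=10$ and $\gamma=0.9$, the exponent is about $22$. However, in this instance all actions are exactly tied at every state off one path.

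### 2.1 Scenario with a Single Path

One might hope that perturbing the rewards reduces the problem to a known case. Grill et al. (2016, Lemma 1) obtain $\tilde O(\varepsilon^{-2})$ expected calls under the margin condition
$$\Pr_{s'\sim P(\cdot\mid s,a)}\big(\Delta(s')\le\alpha\big)\le c\,\alpha^b,\tag{2}$$
required at all near-optimal pairs $(s,a)$, with $b>2$.

Consider states $0,1,2,\dots$, where every action moves $t$ to $t+1$ and all mean rewards are i.i.d. Gaussian. The gaps $\Delta(t)$ are i.i.d. and have infimum zero almost surely. Condition (2) would force $\Delta(t)\ge c^{-1/b}$ for all $t\ge1$. So it fails almost surely, for every $c$ and every $b>0$. Random perturbation does not supply a margin condition, and we need a different property of the gaps.

## 3 A Bayesian Formulation for Monte-Carlo Planning

An adversary chooses a *base instance*: the states, actions, owners, transitions, noise laws, and base rewards $\mu_0(s,a)\in[-1,1]$. The mean rewards are then
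$$\mu(s,a)=\mu_0(s,a)+\delta(s,a),\qquad \delta(s,a)\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_0^2),\qquad 0<\sigma_0\le1.\tag{3}$$
The effects $\delta$ are drawn once and stay fixed. The agent knows $K$, $\gamma$ and $\sigma_0$, but not $P$, $\mu_0$ or $\delta$. All values and gaps refer to the perturbed instance, and Lemma A.1 shows that they are well defined. Unless conditioned, probabilities and expectations include the draw of $\delta$.

Model (3) can be read as a prior, or as a smoothed analysis in the sense of Spielman and Teng (2004). Gaps at different states are dependent under this model, since each can depend on all the effects. They nevertheless obey a product bound.

**Theorem 3.1.** *For every base instance, every finite set $X\subseteq\mathcal S$ and every $\alpha>0$,*
$$\Pr\big(\Delta(s)\le\alpha\text{ for all }s\in X\big)\le\left(\frac{K\alpha}{\sqrt{2\pi}\,\sigma_0}\right)^{|X|}.$$

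The case $|X|=1$ is the counterpart of the gap bound of Zhu and Qiu (2024), and shows that optimal actions are almost surely unique. Planning needs the general case. If $\alpha$ is any fixed positive power of the target accuracy, a constant $|X|$ makes the right side smaller than any prescribed power of that accuracy.

## 4 Algorithm

Section 4.1 builds an estimator whose exponent is close to 2. Section 4.2 sharpens it to the exact rate. We use the parameters
$$p=4D+2,\qquad \beta=112D+4,\qquad \theta=\frac1{8p\beta},\qquad m=\lceil 34p/\theta\rceil .$$
The symbol $C$ denotes a constant depending only on $(K,\gamma,\nu)$, and $C_q$ may also depend on $q$. Both may change from line to line.

### 4.1 Estimation

A *screen* is a randomized routine that maps a state to a nonempty subset of its actions. Fix a screen, an integer $h\ge0$ and an accuracy $\eta\in(0,1/2]$. Put
$$T=T(\eta)=\left\lceil \frac{4\log(1/\eta)}{\log(1/\gamma)}\right\rceil .$$

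The *pruned game* from $(s,a)$ starts with $(s_0,a_0)=(s,a)$. At times $t=1,\dots,T-1$, the action is determined as follows.

1. If $s_t\in\{s_1,\dots,s_{t-1}\}$, the action taken on that earlier visit is repeated.
2. Otherwise the screen is run at $s_t$. If it returns a single action, that action is played.
3. If it returns several actions, the owner of $s_t$ chooses one of them. We call this a *decision*. Once $h$ decisions have been made, the smallest returned action is played instead.

The payoff is $G=\sum_{t<T}\gamma^tR_t$ clipped to $[-T,T]$, where $R_t$ is the observed reward. Given $\delta$, this is a perfect-information game in which the simulator and the screen make the chance moves. Rule 1 handles cycles: stationary optimal strategies remain available, but a state can consume only one decision.

Lemma A.2 gives an estimator for any game with at most $h$ decisions per play. It has a parameter $\kappa\in(0,1]$. For each action $a$, the routine $\mathrm{Solve}(s,\eta,h,\kappa,\text{screen})$ runs this estimator $2T^2+1$ times on the pruned game from $(s,a)$, each time with root mean squared error at most $\eta/4$. It returns the median for each action. We use it twice.

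- $\mathrm{Coarse}(s,\tau)$ is $\mathrm{Solve}(s,\tau,T(\tau),1,\cdot)$, with the screen that keeps every action.
- $\mathrm{Fine}(s,\eta)$ is $\mathrm{Solve}(s,\eta,m,1/(8p),\cdot)$, with the following screen. At a state $s'$, compute $\tilde Q=\mathrm{Coarse}(s',\tau)$ with $\tau=\sigma_0\eta^\theta/2$, and keep
$$\Big\{a:\ \chi(s')\tilde Q(a)\ge\max_{a'}\chi(s')\tilde Q(a')-2\tau\Big\}.$$

Thus Fine makes a decision only where the coarse confidence intervals overlap.

**Proposition 4.1.** *For every $s$ and every $\eta\in(0,1/2]$, $\mathrm{Fine}(s,\eta)$ makes at most $C\sigma_0^{-\beta}\eta^{-2-1/(2p)}$ calls, and*
$$\Pr\Big(\max_a\big|\mathrm{Fine}(s,\eta)(a)-Q^*(s,a)\big|>\eta\Big)\le C\eta^{8p}.$$

### 4.2 Random-Effect Planning

Let $\eta_j=2^{-j^2}$ for $j\ge0$. The policy $\pi_0$ plays the smallest action. For $j\ge1$, the policy $\pi_j$ runs $\mathrm{Fine}(s,\eta_j)$ afresh and plays the action that looks best for the owner of $s$. Given $\delta$, each $\pi_j$ is a stationary randomized policy acting for both players. We write $Q^{\pi_j}$ for its action values.

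A *$\pi_j$-rollout* from $(s,a)$ draws a length $L$ with $\Pr(L=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. It plays $a$, then follows $\pi_j$, and returns the state $S=s_L$.

We define estimators $Y_j$ and $U_j$ recursively. Every subroutine uses fresh randomness.

- **Level 0.** Run a $\pi_0$-rollout. Let $R$ be its first reward, and sample a reward $R'$ at $(S,\pi_0(S))$. Put $Y_0(s,a)=U_0(s,a)=R+\gamma HR'$.
- **Level $j\ge1$.** Run a $\pi_j$-rollout. Draw $A\sim\pi_j(S)$ and $A'\sim\pi_{j-1}(S)$, and compute $Z(a')=U_{j-1}(S,a')$ for every $a'\in\mathcal A(S)$. Put
$$Y_j(s,a)=\gamma H\big(Z(A)-Z(A')\big).$$
Let $U_j(s,a)$ be the average of $N_j=4^{2j-1}$ independent copies of $U_{j-1}(s,a)+Y_j(s,a)$.

Given $\delta$, $U_j$ is unbiased for $Q^{\pi_j}$, and for $j\ge1$, $Y_j$ is unbiased for $Q^{\pi_j}-Q^{\pi_{j-1}}$. The latter estimator vanishes whenever $A=A'$.

To enforce the budget, we charge one unit for each direct simulator call. Each draw from $\pi_j$ is charged the deterministic bound $c_j$ of Proposition 4.1, with $c_0=0$. Each vector $Z$ is charged as if it had $K$ entries. The total charge then depends only on the rollout lengths, which can be drawn in advance. The expected charges $d_j$ of $Y_j$ and $u_j$ of $U_j$ are
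$$d_0=u_0=H+1,\qquad d_j=H(1+c_j)+c_{j-1}+Ku_{j-1},\qquad u_j=N_j(u_{j-1}+d_j).\tag{4}$$

Finally, let $\mathcal G_a$ be the instance in which $a$ is the only action allowed at $s_\circ$, including on later visits. Let $W_a$ be its value at $s_\circ$.

> **Algorithm 1: REP with budget $n\ge K$.**
>
> 1. Put $n'=\lfloor n/K\rfloor$ and $n_j=\lfloor n'/(2^{j+2}d_j)\rfloor$. Let $\ell+1$ be the first index $j\ge0$ with $n_j=0$.
> 2. For each $a\in\mathcal A(s_\circ)$, working in $\mathcal G_a$:
>    - Draw all rollout lengths needed for $n_j$ copies of $Y_j(s_\circ,a)$, $0\le j\le\ell$. Redraw all of them until the total charge is at most $n'$.
>    - Compute the copies, and set $\hat W_a=\sum_{j=0}^{\ell}(\text{average of the }n_j\text{ copies of }Y_j)$.
> 3. Return $\hat V_n=\max_a\hat W_a$ and $J_n\in\arg\max_a\hat W_a$.

An empty sum is zero. By construction, REP never makes more than $n$ calls.

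## 5 Analysis

We begin with the value estimate. Define the hardness parameter $\Gamma=\sigma_0^{-(112D+7)}$.

**Theorem 5.1.** *For every base instance, REP satisfies*
$$\mathbb E\left[\sup_{n\ge K}\ n\,\mathbb E\big[(\hat V_n-V^*(s_\circ))^2\,\big|\,\delta\big]\right]\le C\,\Gamma .$$
*In particular, its mean squared error is at most $C\Gamma/n$. Moreover, for almost every $\delta$, its conditional mean squared error is $O(1/n)$.*

Next we turn to the recommended action. The failure probability and the simple Bayes regret are
$$e_n=\Pr\big(J_n\ne a^*(s_\circ)\big),\qquad \mathrm{sr}_n=\mathbb E\big[\Delta(s_\circ,J_n)\big].$$

**Theorem 5.2.** *For every base instance and every $n\ge K$, REP satisfies*
$$e_n\le C\sqrt{\Gamma/n},\qquad \mathrm{sr}_n\le C\,\Gamma/n .$$

The last theorem applies to all planners that make at most $n\ge1$ calls.

**Theorem 5.3.**

*(i) Fix $\sigma_0$ and any base instance with at least two root actions. Suppose the noise is $\mathcal N(0,\nu^2)$ with $\nu>0$, independent of the next state. There is $c>0$, independent of $n$, such that every planner, even one that knows the base instance, has*
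$$\mathbb E(\hat V_n-V^*(s_\circ))^2\ge c/n,\qquad e_n\ge c/\sqrt n,\qquad \mathrm{sr}_n\ge c/n .$$

*(ii) Let $D>2$. There is $c=c(K,\gamma)>0$ such that, for every $0\le\sigma_0\le c$, every $n$ and every planner, some base MDP gives*
$$\mathbb E(\hat V_n-V^*(s_\circ))^2\ge c\min\big\{n^{-2/D},\ \sigma_0^{-(D-2)}/n\big\}.$$

### 5.1 Discussion

Theorems 5.1, 5.2 and 5.3(i) determine the optimal dependence on $n$ for all three criteria. An infinite-state, infinite-horizon stochastic game has the same Bayesian rates as a two-armed Gaussian bandit.

In terms of accuracy, $C\Gamma\varepsilon^{-2}$ calls suffice. The case $\sigma_0=0$ of Theorem 5.3(ii) recovers the worst-case cost $\varepsilon^{-D}$. Random effects therefore move the horizon from the exponent of $1/\varepsilon$ to the exponent of $1/\sigma_0$. For $D\ge3$, the latter exponent is optimal up to an absolute constant factor.

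The upper bounds use only three properties of the effects: independence, densities of order at most $1/\sigma_0$, and uniformly sub-Gaussian tails.

### 5.2 Proof Outline

A planner may be drawn toward exactly those states whose effects are unusual. We remove this dependence by comparing its trajectory with one that uses uniformly random actions. Over $t$ steps, the comparison costs a factor $K^{t/q}$ in $q$-th moment norms. For large $q$, the discount absorbs this factor.

A uniformly random trajectory is independent of $\delta$, so Theorem 3.1 applies to its distinct states. With high probability, at most $m$ of them have a gap below $4\tau$. The pruned game with $m$ decisions therefore has nearly the correct value. Since $m$ is constant, that game can be evaluated at nearly the Monte Carlo rate.

Finally, we compare the gap with the width $\eta_j$. The policy $\pi_j$ errs essentially only when the gap is below $2\eta_j$. This improves the second moment of $Y_j$ from about $\eta_j^2$ to about $\eta_j^{2+1/p}$. Its cost is about $\eta_j^{-2-1/(2p)}$, so the products of cost and second moment are summable over $j$.

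## 6 Related Work

Kearns et al. (2002) introduced sparse sampling, whose cost is quasi-polynomial in $1/\varepsilon$. Szörényi et al. (2014), Grill et al. (2016) and Jonsson et al. (2020) gave bounds in terms of gaps or the number of near-optimal nodes. Beck et al. (2023) obtained a polynomial bound for MDPs with general state spaces. In comparison, our exponent is exactly 2 for every $K$ and $\gamma$.

Another line of work smooths the Bellman operator. Grill et al. (2019) obtained $\tilde O(\varepsilon^{-4})$ under entropy regularization, and Dam (2026) obtained $\tilde O(\varepsilon^{-3})$ under optimal-transport smoothing. Meunier et al. (2025) treated general action spaces. Our model keeps the hard maximum, and its effects are not resampled between calls.

For bandits, Komiyama et al. (2023) established the rate $1/n$ for simple Bayes regret. Our formulation, and the comparison of random gaps with confidence widths, come from Zhu and Qiu (2024).

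The proof of Theorem 3.1 is a deletion argument in the tradition of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Li et al. (2020) perturbed rewards to separate actions in finite MDPs. Christ and Yannakakis (2022), Loff and Skomra (2026), and Asadi et al. (2026) studied smoothed running times for explicitly given finite MDPs or games. Those bounds depend on the number of states.

Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008). Lemma A.2 is a fixed-cost variant of known estimators for nested expectations (Syed and Wang, 2023; Beck et al., 2023). The increments $Y_j$ rest on the performance difference identity of Kakade and Langford (2002). Farahmand (2011), Belomestny et al. (2015), and Giles and Goda (2019) exploit the rarity of small gaps to reduce policy loss or multilevel variance, under assumptions of margin type.

## 7 Conclusions

We have shown that independent random effects on the rewards restore the Monte Carlo rate in every countable discounted MDP and turn-based game with bounded base rewards and at most $K$ actions per state. We also determined the optimal rates for identifying the best action.

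The result is theoretical. The constants in REP are far too large for practical use, and we report no experiments. The exact exponent of $1/\sigma_0$ remains open. The algorithm also takes $\sigma_0$ as an input, and it would be useful to learn this parameter.

## A Appendix

### A.1 Proof of Theorem 3.1

We first set up a norm that is used throughout. For a function $f$ on $\mathcal S$ that depends measurably on $\delta$, let
$$\|f\|_q=\sup_s\big(\mathbb E|f(s)|^q\big)^{1/q}.$$
For $f\ge0$, define
$$\bar Pf(s)=\max_a\sum_{s'}P(s'\mid s,a)f(s'),\qquad \mathcal Mf=\sum_{t\ge0}\gamma^t\bar P^tf .$$
For any way of choosing actions from $s_0=s$, we have $\mathbb E[f(s_t)\mid\delta]\le\bar P^tf(s)$. Write $\bar\mu(s)=\max_a|\mu(s,a)|$ and $\bar\Delta(s)=\max_a\Delta(s,a)$.

**Lemma A.1.** *Let $q\ge p/2$. Then*
$$\|\gamma\bar Pf\|_q\le\sqrt\gamma\,\|f\|_q,\qquad \|\mathcal Mf\|_q\le2H\|f\|_q .$$
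*Equation (1) has a unique solution with $\|V^*\|_q<\infty$, which is the almost sure limit of the finite-horizon values. The functions $\bar\mu$, $V^*$, $\max_a|Q^*(\cdot,a)|$ and $\bar\Delta$ all have norm at most $C_q$.*

*Proof.* By Jensen's inequality,
$$(\bar Pf(s))^q\le\sum_a\sum_{s'}P(s'\mid s,a)f(s')^q .$$
Since $P$ is not random, $\|\bar Pf\|_q\le K^{1/q}\|f\|_q$. Since $q\ge2D$, we have $K^{1/q}\le\gamma^{-1/2}$. This gives the first inequality, and the second follows from $1/(1-\sqrt\gamma)\le2H$.

The Bellman operator $\mathcal T$ satisfies $|\mathcal Tf-\mathcal Tf'|\le\gamma\bar P|f-f'|$ and $\|\mathcal T0\|_q\le\|\bar\mu\|_q\le C_q$. It is therefore a contraction in the complete norm $\|\cdot\|_q$. Its iterates from $0$ converge geometrically in norm, and hence almost surely at every state. The remaining bounds follow from (1). ∎

We now prove the theorem. We may assume that every $s\in X$ has at least two actions, since otherwise the event is empty. Fix an action $a_s$ for each $s\in X$, and consider
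$$E=\{a_s\ne a^*(s)\text{ and }\Delta(s,a_s)\le\alpha\text{ for all }s\in X\}.$$
Let $V'$ be the value function of the instance with the pairs $(s,a_s)$ deleted. As a limit of finite-horizon values, it does not depend on the effects of these pairs.

On $E$, no action $a^*(s)$ has been deleted, so $V^*$ also solves the Bellman equation of the smaller instance. Hence $f=\mathbf 1_E|V^*-V'|$ satisfies $f\le\gamma\bar Pf$. Lemma A.1 gives $f=0$ almost surely. Therefore, on $E$, every $s\in X$ satisfies
$$0\le\chi(s)\Big(V'(s)-\mu_0(s,a_s)-\gamma\sum_{s'}P(s'\mid s,a_s)V'(s')-\delta(s,a_s)\Big)\le\alpha .$$
Given all other effects, this confines each of $|X|$ independent Gaussians to a fixed interval of length $\alpha$. Thus $\Pr(E)\le(\alpha/(\sqrt{2\pi}\sigma_0))^{|X|}$. A union bound over the at most $K^{|X|}$ choices of $(a_s)$ completes the proof. ∎

### A.2 Proof of Proposition 4.1

A *uniform play* from $s$ chooses each of $a_0,\dots,a_{T-1}$ uniformly among the available actions. It runs the screen whenever $1\le t<T$ and $s_t\notin\{s_1,\dots,s_{t-1}\}$, but ignores the output. Its states and actions are independent of $\delta$.

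Call a play *bad* if some screen output omits $a^*(s_t)$, or if more than $h$ screen outputs contain several actions. Let $\varpi$ be the probability that a uniform play from $s$ is bad.

**Bounds for Solve.** The choice of $T$ gives $\gamma^{T/2}\le\eta^2$ and $K^T\le K\eta^{-4D}$. By Lemma A.3 and Markov's inequality, for every $q\ge p$, the value of the pruned game is farther than $\eta/2$ from $Q^*(s,a)$ with probability at most
$$C_q\big(\eta^q+\eta^{-q-4D}\sqrt\varpi\big).$$
By Fact 2, the median is farther than $\eta/2$ from that value with probability at most $e^{-T^2/4}\le C_q\eta^q$. A union bound over actions gives
$$\Pr\Big(\max_a|\mathrm{Solve}(a)-Q^*(s,a)|>\eta\Big)\le C_q\big(\eta^q+\eta^{-q-4D}\sqrt\varpi\big).\tag{5}$$

For the cost, divide the payoffs by $T$ and apply Lemma A.2 with $\varepsilon=\eta/(4T)$. Each segment uses at most $T$ direct calls and $T$ runs of the screen. If the screen makes at most $k$ calls, Solve therefore makes at most
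$$C\,B_\kappa^{4(h+1)}\,T^6\,\eta^{-2-\kappa}(1+k)\tag{6}$$
calls, where $B_\kappa=6K/(1-2^{-\kappa/4})$.

**Coarse.** Here no play is bad. By (5), the error exceeds $\tau$ with probability at most $C_q\tau^q$, for every $q\ge p$. Since $B_1\le38K\le K^7$, the cost (6) is at most
$$CK^{28T(\tau)}T(\tau)^6\tau^{-3}\le C\tau^{-112D-4}=C\tau^{-\beta}.$$

**Fine.** The screen costs at most $C\tau^{-\beta}\le C\sigma_0^{-\beta}\eta^{-1/(8p)}$. Both $m$ and $\kappa=1/(8p)$ depend only on $K$ and $\gamma$. So (6) is at most
$$C\sigma_0^{-\beta}T^6\eta^{-2-1/(4p)}\le C\sigma_0^{-\beta}\eta^{-2-1/(2p)}.$$

If a run of Coarse at $s'$ has error at most $\tau$, the screen keeps $a^*(s')$, and every kept action has $\Delta(s',a)\le4\tau$. A bad play therefore contains either an inaccurate run of Coarse, or $m+1$ distinct states with gap at most $4\tau$.

Condition on the states of the uniform play, which are independent of $\delta$. The bound for Coarse with $q=m+1$, together with Theorem 3.1, gives
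$$\varpi\le CT\tau^{m+1}+T^{m+1}(4K\tau/\sigma_0)^{m+1}\le CT^{m+1}\eta^{\theta(m+1)}\le C\eta^{\theta m}\le C\eta^{34p}.$$
Now take $q=8p$ in (5). Since $4D\le p$, the right side is at most $C\eta^{8p}$. ∎

### A.3 Proof of Theorem 5.1

Steps 1–3 hold in any instance, and Step 4 applies them to $\mathcal G_a$. Let $\Lambda=\sigma_0^{-1/(2p)}\ge1$. With $A\sim\pi_j(s)$, define
$$g_j(s)=\mathbb E[\Delta(s,A)^2\mid\delta]^{1/2},\qquad \rho_j(s)=\Pr(A\ne a^*(s)\mid\delta)^{1/2},$$
$$b_j(s)=\max_a|Q^{\pi_j}(s,a)-Q^*(s,a)|,\qquad y_j(s)=\max_a\mathbb E[Y_j(s,a)^2\mid\delta]^{1/2},$$
$$x_j(s)=\max_a\mathbb E[(U_j(s,a)-Q^*(s,a))^2\mid\delta]^{1/2}.$$

**Step 1: the policies.** Let $j\ge1$, and let $F$ be the event that the run of Fine defining $A$ has error above $\eta_j$. Outside $F$, the event $A\ne a^*(s)$ implies $\Delta(s)\le\Delta(s,A)\le2\eta_j$. Hence
$$\Delta(s,A)\le2\eta_j\mathbf 1\{\Delta(s)\le2\eta_j\}+\bar\Delta(s)\mathbf 1_F,\qquad \mathbf 1\{A\ne a^*(s)\}\le\mathbf 1\{\Delta(s)\le2\eta_j\}+\mathbf 1_F .$$
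Theorem 3.1 gives $\Pr(\Delta(s)\le2\eta_j)\le K\eta_j/\sigma_0$. Proposition 4.1 and the Cauchy–Schwarz inequality give
$$\big(\mathbb E\,\bar\Delta(s)^{2p}\mathbf 1_F\big)^{1/(2p)}\le\|\bar\Delta\|_{4p}\Pr(F)^{1/(4p)}\le C\eta_j^2 .$$
Fact 1 gives $b_j\le\mathcal Mg_j$. By conditional Jensen and Lemma A.1, we obtain
$$\|g_j\|_{2p}+\|b_j\|_{2p}\le C\Lambda\eta_j^{1+1/(2p)},\qquad \|\rho_j\|_{2p}\le C\Lambda\eta_j^{1/(2p)}.\tag{7}$$
These bounds also hold for $j=0$, because $\eta_0=1$, $g_0\le\bar\Delta$ and $\rho_0\le1$.

**Step 2: the increments.** The endpoint of a rollout satisfies
$$\gamma H\,\mathbb E[f(S)\mid\delta]=\sum_{t\ge1}\gamma^t\,\mathbb E[f(s_t)\mid\delta],\tag{8}$$
and for $f\ge0$ this is at most $\mathcal Mf(s)$. By (8), $U_0$ is unbiased for $Q^{\pi_0}$ given $\delta$. If $U_{j-1}$ is unbiased for $Q^{\pi_{j-1}}$, then (8) and Fact 1 give
$$\mathbb E[Y_j\mid\delta]=Q^{\pi_j}-Q^{\pi_{j-1}},\qquad \mathbb E[U_j\mid\delta]=Q^{\pi_j}.$$
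The moment bounds below, proved in the same induction, justify these expectations.

At level 0,
$$y_0\le\bar\mu+\nu+\big(H\mathcal M[(\bar\mu+\nu)^2]\big)^{1/2},$$
so $\|y_0\|_{2p}+\|x_0\|_{2p}\le C$.

For $j\ge1$, write $\zeta(a')=|Z(a')-Q^*(S,a')|$. Then
$$|Z(A)-Z(A')|\le\Delta(S,A)+\Delta(S,A')+\big(\zeta(A)+\zeta(A')\big)\mathbf 1\{A\ne A'\}.$$
Given $(\delta,S)$, the variables $A$, $A'$ and $Z$ are independent. The conditional root mean square of the right side is therefore at most $f_j(S)$, where
$$f_j=g_j+g_{j-1}+2x_{j-1}(\rho_j+\rho_{j-1}).$$
By (8), $y_j^2\le H\mathcal M[f_j^2]$. Lemma A.1, applied with exponent $q/2$, yields
$$\|y_j\|_q\le\sqrt2\,H\|f_j\|_q\qquad(q\ge p).\tag{9}$$

We use (9) twice. First take $q=2p$ and bound $\rho_j$ and $\rho_{j-1}$ by 1. This gives
$$\|y_j\|_{2p}\le C\big(\Lambda\eta_{j-1}+\|x_{j-1}\|_{2p}\big).$$
Since $N_j^{-1/2}=\eta_j/\eta_{j-1}$, splitting the error of $U_j$ into bias and standard deviation gives
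$$x_j\le b_j+\frac{\eta_j}{\eta_{j-1}}(x_{j-1}+y_j).$$
Hence $\|x_j\|_{2p}/\eta_j\le C\Lambda+C\|x_{j-1}\|_{2p}/\eta_{j-1}$. By induction,
$$\|x_j\|_{2p}\le C^{j+1}\Lambda\eta_j .$$

Now take $q=p$ in (9). Hölder's inequality gives $\|x_{j-1}\rho_i\|_p\le\|x_{j-1}\|_{2p}\|\rho_i\|_{2p}$ for $i\in\{j-1,j\}$. Using (7) and $\eta_{j-1}\le4^j\eta_j$, we conclude that
$$\|y_j\|_p\le C^{j+1}\Lambda^2\eta_j^{1+1/(2p)}\qquad(j\ge0).\tag{10}$$

**Step 3: the charges.** Put $\lambda_j=\sigma_0^{-\beta}\eta_j^{-2-1/(2p)}$. Then $c_j\le C\lambda_j$ and $\lambda_j\ge N_j\lambda_{j-1}$. From (4), $d_j\le C\lambda_j+Ku_{j-1}$, and so
$$\frac{u_j}{\lambda_j}\le(K+1)\frac{u_{j-1}}{\lambda_{j-1}}+C\,16^j .$$
It follows that
$$d_j\le u_j\le C^{j+1}\sigma_0^{-\beta}\eta_j^{-2-1/(2p)}.\tag{11}$$

**Step 4: the final estimate.** Work in $\mathcal G_a$, where $Q^*(s_\circ,a)=W_a$, and evaluate $b_j$ and $y_j$ at $s_\circ$. Suppose $\ell\ge0$. Without the redrawing step, the mean squared error of $\hat W_a$ given $\delta$ would be at most
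$$b_\ell^2+\sum_{j\le\ell}y_j^2/n_j .$$
The expected total charge is at most $\sum_jn'2^{-j-2}\le n'/2$. A draw of the lengths is therefore accepted with probability at least $1/2$, independently of $\delta$. Conditioning on acceptance at most doubles the mean squared error.

For $j\le\ell$ we have $n_j\ge n'/(2^{j+3}d_j)$. Also $n'<2^{\ell+3}d_{\ell+1}$. If instead $\ell=-1$, then $\hat W_a=0$ and $n'<4d_0$. In all cases,
$$n'\,\mathbb E[(\hat W_a-W_a)^2\mid\delta]\le4d_0W_a^2+\sum_{j\ge0}2^{j+4}\big(d_jy_j^2+d_{j+1}b_j^2\big).$$
The right side does not depend on $n$. By (7), (10) and (11), its expectation is at most
$$\sigma_0^{-\beta}\Lambda^4\sum_{j\ge0}C^{j+1}\,2^{-j^2/(2p)}\le C\sigma_0^{-\beta-1},\tag{12}$$
where we used $p\ge2$.

Lemma A.4 gives $V^*(s_\circ)=\max_aW_a$. Thus $(\hat V_n-V^*(s_\circ))^2\le\sum_a(\hat W_a-W_a)^2$. Since $n\le2Kn'$ and $\Gamma=\sigma_0^{-\beta-3}$, the theorem follows. ∎

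### A.4 Proof of Theorem 5.2

Let $\varepsilon_a=|\hat W_a-W_a|$. By (12), $\mathbb E\varepsilon_a^2\le C\sigma_0^{-\beta-1}/n$.

Suppose $J_n\ne a^*=a^*(s_\circ)$. By Lemma A.4 and the definition of $J_n$,
$$\Delta(s_\circ,J_n)\le W_{a^*}-W_{J_n}\le2\max\{\varepsilon_{a^*},\varepsilon_{J_n}\}.$$
So some ordered pair $a\ne a'$ satisfies $\Delta(s_\circ,J_n)\le|W_a-W_{a'}|\le2\varepsilon_a$.

Fix a pair $a\ne a'$. Neither $W_a$ nor the run in $\mathcal G_a$ depends on $\delta(s_\circ,a')$. Condition on that run and on all other effects. By Lemma A.4, $W_{a'}$ increases in $\delta(s_\circ,a')$ with slope at least 1. The conditional probability that $|W_a-W_{a'}|\le2\varepsilon_a$ is therefore at most
$$\frac{4\varepsilon_a}{\sqrt{2\pi}\,\sigma_0}\le\frac{2\varepsilon_a}{\sigma_0}.$$
Summing over pairs gives
$$e_n\le\frac{2K}{\sigma_0}\sum_a\mathbb E\varepsilon_a\le C\sqrt{\frac{\sigma_0^{-\beta-3}}n},\qquad \mathrm{sr}_n\le\frac{4K}{\sigma_0}\sum_a\mathbb E\varepsilon_a^2\le\frac{C\sigma_0^{-\beta-2}}n .\qquad∎$$

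### A.5 Proof of Theorem 5.3

**(i)** Fix a root action $a$, and condition on every effect except $z=\delta(s_\circ,a)$. The values $W_{a'}$ with $a'\ne a$ do not depend on $z$. By Lemma A.4, there is a unique $z_0$ with $W_a(z_0)=\max_{a'\ne a}W_{a'}$. Let $\phi>0$ be the minimum of the prior density of $z$ on $[z_0-2\nu,z_0+2\nu]$, and put $r=\nu/(2\sqrt n)$.

Let $0<u\le r$. By Lemma A.4, at $z=z_0+u$ every action other than $a$ has gap at least $u/H$. At $z=z_0-u$, action $a$ has gap at least $u/H$. By Fact 3, the failure probabilities at these two values of $z$ sum to at least $1/2$. Integrating over $u$, and then over the other effects, gives
$$e_n\ge\frac r2\,\mathbb E\phi,\qquad \mathrm{sr}_n\ge\frac{r^2}{4H}\,\mathbb E\phi .$$

For $z\in[z_0,z_0+\nu]$, the optimal values at $z$ and $z+2r$ differ by at least $2r$. By Fact 3, the two probabilities of an error of at least $r$ sum to at least $1/2$. Integrating over $z$ shows that the mean squared error is at least $\nu r^2\,\mathbb E\phi/4$. Finally, $\mathbb E\phi$ is positive and independent of $n$.

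**(ii)** Let $\bar\delta(s)=\max_a|\delta(s,a)|$. By Lemma A.1, $\mathbb E\,\mathcal M\bar\delta(s)\le C_1\sigma_0$ for some $C_1=C_1(K,\gamma)$. Assume $\sigma_0\le1/(32C_1)$. Call an integer $h\ge1$ *admissible* if $\gamma^{h-1}\ge32C_1\sigma_0$. Fix an admissible $h$, and put $N=\lceil16n/K^h\rceil$.

Consider the following MDP with noiseless rewards. Every root action leads to the top of one of $N$ disjoint infinite $K$-ary trees, chosen uniformly. Transitions within the trees are deterministic. Independently for each tree $i$, let $I_i$ be a fair bit. If $I_i=1$, mark a uniformly chosen pair among the $K^h$ state-action pairs at depth $h-1$. Marked pairs have base reward 1, and all other pairs have base reward 0.

Let $V_i$ be the value of tree $i$, and let $Z_i$ be $\mathcal M\bar\delta$ at its top. Then
$$V^*(s_\circ)=\max_a\delta(s_\circ,a)+\frac\gamma N\sum_iV_i,\qquad |V_i-\gamma^{h-1}I_i|\le Z_i .$$
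Given $\delta$ and the planner's transcript, the marks of different trees remain independent, because the likelihood factorizes over trees.

Call tree $i$ *open* if no mark was found in it, at most half of its $K^h$ candidate pairs were called, and $Z_i\le\gamma^{h-1}/4$. In an open tree, the posterior probability of $I_i=1$ lies in $[1/3,1/2]$. The values of $V_i$ under $I_i=1$ and $I_i=0$ differ by at least $\gamma^{h-1}/2$. So the posterior variance of $V_i$ is at least $\gamma^{2h-2}/18$.

On average, $N/2$ trees have no mark. At most $2n/K^h\le N/8$ trees have more than half of their candidates called. By Markov's inequality, on average at most $N/8$ trees have $Z_i>\gamma^{h-1}/4$. The expected number of open trees is thus at least $N/4$.

The mean squared error is at least the expected posterior variance, which is at least $\gamma^{2h}/(72N)$. Some fixed choice of marks therefore gives at least this error.

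It remains to choose $h$. If the smallest $h$ with $K^h\ge16n$ is admissible, use it. Then $N=1$ and $\gamma^{2h}\ge(16Kn)^{-2/D}$. Otherwise use the largest admissible $h$. Then $N\le32n/K^h$ and $\gamma^h<32C_1\sigma_0$. Since $K^h=\gamma^{-hD}$, the error is at least $(32C_1\sigma_0)^{2-D}/(2304\,n)$. ∎

### A.6 Lemmas

Consider a finite-horizon perfect-information zero-sum game with chance moves. A *segment* is a simulation of chance moves from a given position up to the next decision or the end of play.

**Lemma A.2.** *Suppose payoffs lie in $[-1,1]$, every play has at most $h$ decisions, and every decision has at most $K$ options. Let $\kappa,\varepsilon\in(0,1]$ and $B=6K/(1-2^{-\kappa/4})$. Then the value can be estimated with root mean squared error at most $\varepsilon$, using at most $8B^{4(h+1)}\varepsilon^{-2-\kappa}$ segments.*

*Proof.* Let $x$ be the initial position or a position just after a decision, with at most $h$ decisions left. We construct estimators $\hat w_{h,l}(x)$ of its value, for $l\ge0$. We show by induction on $h$ that their root mean squared error is at most $B^{h+1}2^{-l}$, and that they use at most $B^{h+1}2^{(2+\kappa)l}$ segments.

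Let $X$ be the end of a segment from $x$, and let $v(X)$ be its value. The value of $x$ is $\mathbb Ev(X)$. Put $\hat v_{-1}=0$. For $i\ge0$, let $\hat v_i(X)$ be the payoff if $X$ is terminal, which is always the case when $h=0$. Otherwise let it be the maximum or minimum, according to the owner, of $\hat w_{h-1,i}$ over the options at $X$. Define
$$\hat w_{h,l}(x)=\sum_{i=0}^l\Big(\text{average of }\big\lceil2^{(2+\kappa/2)(l-i)}\big\rceil\text{ independent copies of }\hat v_i(X)-\hat v_{i-1}(X)\Big).$$
Each copy uses the same $X$ in both of its terms.

By induction, $\hat v_i(X)-v(X)$ has root mean square at most $\sqrt KB^h2^{-i}$. This also holds for $i=-1$, since $|v|\le1$. The expectations in the sum telescope, so the error of $\hat w_{h,l}(x)$ is at most
$$\sqrt KB^h2^{-l}+\sum_{i=0}^l3\sqrt KB^h2^{-i}\,2^{-(1+\kappa/4)(l-i)}\le B^{h+1}2^{-l}.$$
One copy at level $i$ uses at most $3KB^h2^{(2+\kappa)i}$ segments. The total is at most
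$$\sum_{i=0}^l6KB^h\,2^{(2+\kappa/2)(l-i)}\,2^{(2+\kappa)i}\le B^{h+1}2^{(2+\kappa)l}.$$
This completes the induction. Finally, take the smallest $l$ with $B^{h+1}2^{-l}\le\varepsilon$. Then $2^l\le2B^{h+1}/\varepsilon$, which gives the stated cost. ∎

**Lemma A.3.** *Let $\mathrm{Val}$ be the value, given $\delta$, of the pruned game from $(s,a)$, and let $\varpi$ be as in Section A.2. For every $q\ge p$,*
$$\mathbb E|\mathrm{Val}-Q^*(s,a)|^q\le C_q\big(\gamma^{qT/2}+K^T\sqrt\varpi\big).$$

*Proof.* Define a function of $\delta$ and the play by
$$\Phi=\mathbf 1\{\text{bad}\}\sum_{t=1}^{T-1}\gamma^t\bar\Delta(s_t)+\gamma^T|V^*(s_T)|+(|G|-T)_+ .$$
Let the maximizer choose $a^*(s_t)$ whenever it is offered, and let the minimizer play optimally in the pruned game. The expected payoff given $\delta$ is then at most $\mathrm{Val}$.

On a play that is not bad, the action at every maximizer state at times $t\ge1$ is $a^*(s_t)$, including on repeated visits. At minimizer states, $Q^*(s_t,a_t)-V^*(s_t)\ge0$ for every action. Clipping changes the payoff by $(|G|-T)_+$ in absolute value. Fact 1 therefore gives
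$$\mathrm{Val}\ge Q^*(s,a)-\mathbb E[\Phi\mid\delta].$$
Exchanging the players gives the corresponding upper bound, under another pair of strategies.

Given $\delta$, the law of the play under any strategies has density at most $K^T$ with respect to the uniform play. Indeed, only the $T$ action probabilities differ. By Jensen's inequality,
$$|\mathrm{Val}-Q^*(s,a)|^q\le K^T\,\mathbb E_{\rm unif}[\Phi^q\mid\delta].$$

Now average over $\delta$. In the uniform play, the states and actions are independent of $\delta$. By Lemma A.1 and the Minkowski and Cauchy–Schwarz inequalities, the first term of $\Phi$ has $q$-th moment at most $C_q\sqrt\varpi$. The second has $q$-th moment at most $C_q\gamma^{qT}$.

Each $R_t$ has sub-Gaussian norm at most $C$, and hence so does $G$, by the triangle inequality. The third term therefore has $q$-th moment at most $C_qe^{-T^2/C}\le C_q\gamma^{qT}$. The lemma follows from $K\le\gamma^{-q/2}$. ∎

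**Lemma A.4.** *Almost surely, every root action $a$ satisfies*
$$\Delta(s_\circ,a)\le V^*(s_\circ)-W_a\le H\Delta(s_\circ,a).$$
*In particular, $V^*(s_\circ)=\max_aW_a$. Moreover, fix all effects other than $z=\delta(s_\circ,a)$. For almost every such choice and all $z<z'$,*
$$z'-z\le W_a(z')-W_a(z)\le H(z'-z).$$

*Proof.* Let $\mathcal T_a$ and $V_a$ be the Bellman operator and value function of $\mathcal G_a$. Then
$$V^*-\Delta(s_\circ,a)\le\mathcal T_aV^*\le V^*.$$
The operator $\mathcal T_a$ is monotone, and $\mathcal T_a(f-c)=\mathcal T_af-\gamma c$ for any $c$ that is constant over states. Iterating gives
$$V^*-H\Delta(s_\circ,a)\le V_a\le\mathcal T_aV^*.$$
Evaluating at $s_\circ$ proves the first claim.

By induction on the horizon, raising $z$ to $z'$ raises every finite-horizon value of $\mathcal G_a$ by an amount in $[0,H(z'-z)]$. At the root, where $a$ is forced, the increase is at least $z'-z$.

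By Lemma A.1 and Fubini's theorem, for almost every choice of the other effects, these values converge for almost every $z$. They are uniformly Lipschitz in $z$, so they converge for every $z$. The inequalities pass to the limit. ∎

### A.7 Some Properties

**Fact 1** (Performance difference). Let $(Q,V)$ be either $(Q^*,V^*)$ or the value functions of a stationary policy. For any way of choosing actions after $(s_0,a_0)=(s,a)$,
$$\mathbb E\Big[\sum_{t<T}\gamma^tR_t\,\Big|\,\delta\Big]=Q(s,a)+\mathbb E\Big[\sum_{t=1}^{T-1}\gamma^t\big(Q(s_t,a_t)-V(s_t)\big)-\gamma^TV(s_T)\,\Big|\,\delta\Big].$$
This follows by summing $\mathbb E[R_t\mid\delta]=\mathbb E[Q(s_t,a_t)-\gamma V(s_{t+1})\mid\delta]$ with weights $\gamma^t$.

Both $|V|$ and $\max_a|Q(\cdot,a)|$ are bounded by $\mathcal M\bar\mu$, and $\mathcal M\mathcal M\bar\mu$ is almost surely finite by Lemma A.1. So we may let $T\to\infty$. For a stationary policy $\pi$, this gives
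$$Q^\pi(s,a)-Q(s,a)=\sum_{t\ge1}\gamma^t\,\mathbb E_\pi\big[Q(s_t,a_t)-V(s_t)\,\big|\,\delta\big].$$

**Fact 2** (Medians). Let $k$ be odd, and suppose $k$ independent estimates each have root mean squared error at most $\eta/4$. By Markov's inequality, each has error above $\eta/2$ with probability at most $1/4$. By Hoeffding's inequality, their median has error above $\eta/2$ with probability at most $e^{-k/8}$.

**Fact 3** (Two-point bound). Suppose two instances have $\mathcal N(0,\nu^2)$ noise independent of the next state, and differ only in one mean reward, by at most $\nu/\sqrt n$. By the chain rule, the laws of any $n$-call transcript have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence the two error probabilities of any test between them sum to at least $1/2$.
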